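\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\tc}[1]{\texttt{#1}}
\newcommand{\val}[1]{\lfloor #1\rfloor}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ess}{\mathrel{\mathit{Ess}}}
\newcommand{\actE}{^{E}}
\newcommand{\Meas}{\textsf{Meas}}

\title{A Proof That Needs a Nominal: G\"odel's Ontological Argument, a Second-Order Conjunction Axiom, and Measurable Cardinals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
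\maketitle

\begin{abstract}
The shallow embedding of higher-order modal logic in higher-order logic has nominals, which the
modal object language lacks. Benzm\"uller has shown that the theorems of the \emph{Monatshefte}
notes on G\"odel's ontological argument can be proved without them. This article asks whether the
existence of a God-like being can ever depend on a nominal, and shows that it can. Take G\"odel's
axioms with Scott's definition of essence, and read ``any number of summands'' as ``as many as there
are individuals'', which is a second-order axiom. In \textsf{KB} the embedding proves, with one
nominal, that a God-like being necessarily exists. Yet these axioms have general \textsf{S5} models,
closed under the object language, in which nothing is God-like.

If choice for rigid sets and infinitely many individuals are assumed as well, such a model exists if
and only if higher-order logic with choice and a measurable cardinal is consistent. A proof from
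these assumptions that stayed wholly within the object language would therefore refute measurable
cardinals, and ZFC, if consistent, cannot prove that the countermodel exists. Among the full
Boolean-valued models over a given infinite set of individuals, there is a countermodel exactly when
some measurable cardinal exceeds the size of that set. Under the same two assumptions, the
conjunction axioms indexed by all other types are classified.
\end{abstract}

\section{Introduction}

In~\cite{PWN}, Benzm\"uller examines a gap between G\"odel's ontological argument and its
verification in classical higher-order logic (HOL). The argument is written in a modal language
$\LL$. The shallow embedding represents its propositions as sets of worlds, and so lets a proof use
the nominal ``being at world $w$'', for which $\LL$ has no term. The audit in~\cite{PWN} finds that
every theorem of Benzm\"uller and Scott's \emph{Notes}~\cite{Notes} has a proof that avoids such
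terms. The gap itself is real: the embedding proves that every world lies in an atomic proposition,
and this fails in a general model closed under $\LL$. Lindheim has adapted that model so that it
satisfies G\"odel's axioms~\cite[Sects.~8.3, 8.8]{PWN}. But the separating sentence does not mention
positivity, and in the adapted model a God-like being necessarily exists. So far, then, nominals
have made no difference to what the argument sets out to prove.

Can they make one? Is there a natural form of G\"odel's axioms from which the embedding proves the
existence of a God-like being, while the modal logic does not?

The place to look is the conjunction axiom. G\"odel states it for two properties and extends it in a
footnote to ``any number of summands''. The readings weighed in~\cite{PWN}, \tc{Ax1Gen} and five
weakenings of it, all quantify over sets of properties. The footnote also has a reading that needs
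only the second-order quantifiers used in the rest of the argument. A binary relation $\rho$ between
individuals is a family of properties $\rho\,y$, and one may ask that its conjunction be positive
whenever all its members are:
\[
\tc{Ax1Ind}:\qquad
\val{\forall\rho.\ (\forall y.\ \Pos(\rho\,y))\supset\Pos(\lambda x.\ \forall y.\ \rho\,y\,x)}.
\]
With countably infinitely many individuals this is closure under countable conjunction. Let $T$ be
variant~2 of the \emph{Notes}, that is, G\"odel's axioms with Scott's essence, with \tc{Ax1Ind} in
place of \tc{Ax1Gen}. This article makes four contributions:
\begin{enumerate}
\item a proof from $T$, in the embedding and with one nominal, that a God-like being possibly exists
  (in \textsf{K}) and necessarily exists (in \textsf{KB}). In \textsf{KB} the embedding even proves
  $T$ equivalent to variant~2. What the nominal supplies is that every individual has an essence
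  (Section~\ref{sec:nominal});
\item for every non-empty set of individuals, a general \textsf{S5} model of $T$ in which nothing is
  God-like, so that the nominal cannot be removed (Section~\ref{sec:godless});
\item the main result: once choice and infinitely many individuals are assumed, such a model exists
  if and only if HOL with choice and a measurable cardinal is consistent. For full Boolean-valued
  models with infinitely many individuals, the condition is that there be a measurable cardinal
  above the number of individuals (Section~\ref{sec:meas}, Theorems~\ref{thm:main}
  and~\ref{thm:full}); and
\item under the same two assumptions, a classification of the conjunction axioms obtained by
  replacing the individuals with any other index type (Section~\ref{sec:types}).
\end{enumerate}
Table~\ref{tab:verdicts} collects the verdicts. None of them conflicts with the audit
of~\cite{PWN}, which concerns other conjunction axioms.

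Choice enters for a reason. The proof assistants have it, and the detector of~\cite{PWN} rejects
choice terms along with nominals. A countermodel that violates choice therefore leaves open whether
choice could have stood in for the nominal. By the third result, with infinitely many individuals it
can do so exactly if measurable cardinals are inconsistent with HOL.

The set-theoretic ingredients are known, and Section~\ref{sec:earlier} gives their sources. The
closest precedent for large cardinals in this subject is Friedman's~\cite{Friedman}, who obtains the
consistency of ZFC from a non-modal theory of positive properties with a divine object. In the
present setting the strength lies in the denial that anything is God-like.

\section{The object language and the theory}
\label{sec:setting}

The notation is that of~\cite{PWN}. Individuals have type $e$ and truth values type $o$.
Propositions have type $\sigma$, which the embedding reads as $i\to o$ for a type $i$ of worlds, and
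properties have type $\tau=e\to\sigma$. The types of $\LL$ are built from $e$, $o$ and $\sigma$ by
$\to$; the type $i$ is not among them. The terms of $\LL$ are the $\lambda$-terms of these types over
the following constants: the connectives, quantifiers and equality of HOL; their lifted versions,
with values in $\sigma$; the box; the existence predicate $\mathit{existsAt}:\tau$; positivity
$\Pos:\tau\to\sigma$; and the map $o\to\sigma$ that sends the truth values to $\top$ and $\bot$,
which is left unwritten. The quantifiers $\forall\actE$ and $\exists\actE$ range over the
individuals that are actual at the world of evaluation, and all other quantifiers are possibilist.
Validity $\val{p}$ is $p=\top$, the complement of $\varphi$ is ${\sim}\varphi$, and $I_x$ is the
property $\lambda z.\ z=x$. A \emph{sentence} is a closed term of type $o$. The metatheory is ZFC.

\subsection{Variant 2 with an indexed conjunction axiom}

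The definitions of variant~2~\cite[Fig.~7]{Notes} are
\begin{align*}
G\,x&=\forall\varphi.\ \Pos\varphi\supset\varphi x, &
\varphi\Ess x&=\varphi x\wedge\forall\psi.\ \psi x\supset(\varphi\supset_N\psi),\\
\varphi\supset_N\psi&=\Box(\forall\actE y.\ \varphi y\supset\psi y), &
E\,x&=\forall\varphi.\ \varphi\Ess x\supset\Box\exists\actE y.\ \varphi y.
\end{align*}
Let $T_0$ consist of G\"odel's five axioms, universally closed and under $\val{\cdot}$:
\begin{align*}
\tc{Ax1}&:\ \Pos\varphi\wedge\Pos\psi\supset\Pos(\lambda x.\ \varphi x\wedge\psi x), &
\tc{Ax3}&:\ \Pos\,E,\\
\tc{Ax2a}&:\ \neg\Pos\varphi\leftrightarrow\Pos{\sim}\varphi, &
\tc{Ax4}&:\ \Pos\varphi\wedge(\varphi\supset_N\psi)\supset\Pos\psi,\\
\tc{Ax2b}&:\ \Pos\varphi\supset\Box\Pos\varphi.
\end{align*}
Variant~2 is $T_0$ together with
\[
\tc{Ax1Gen}:\quad
\val{(\forall\psi.\ \Phi\psi\supset\Pos\psi)\wedge
\Box(\forall\actE z.\ \varphi z\leftrightarrow\forall\psi.\ \Phi\psi\supset\psi z)\supset\Pos\varphi}.
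\]
For a type $\alpha$ of $\LL$, let $\tc{Ax1}_\alpha$ be the formula \tc{Ax1Ind} with $y$ of type
$\alpha$ and $\rho$ of type $\alpha\to\tau$. Thus \tc{Ax1Ind} is $\tc{Ax1}_e$, and
$T=T_0+\tc{Ax1Ind}$. Every $\tc{Ax1}_\alpha$ follows from \tc{Ax1Gen}, by taking
$\Phi=\lambda\psi.\ \exists y.\ \psi=\rho\,y$. The statements to be examined are
\begin{gather*}
\tc{L}:\ \val{\Pos\,G},\qquad
\tc{Th4}:\ \val{\Diamond\exists\actE x.\ G\,x},\qquad
\tc{Th5}:\ \val{\Box\exists\actE x.\ G\,x},\\
\tc{MC}:\ \val{\forall p.\ p\supset\Box p},\qquad
\tc{HasEss}:\ \val{\forall x.\ \exists\varphi.\ \varphi\Ess x}.
\end{gather*}

Two further assumptions will be used. \tc{Inf} says that some $f:e\to e$ is injective and not
surjective. \tc{AC} is HOL's axiom of choice at each type $\alpha$ of $\LL$:
\[
\exists\varepsilon{:}(\alpha\to o)\to\alpha.\ \forall X\,a.\ X a\supset X(\varepsilon X).
\]
It chooses from rigid sets, those of type $\alpha\to o$, and does not refer to worlds.

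\subsection{Consequence without nominals}

\begin{definition}[{after \cite[Sect.~8.3]{PWN}}]
An \emph{$\LL$-general model} $M$ consists of a Kripke model $(W,r,D,\mathit{existsAt})$, with $W$
and $D$ non-empty, domains
\[
M_o=\{0,1\},\qquad M_e=D,\qquad M_\sigma\subseteq 2^W,\qquad
M_{\alpha\to\beta}\subseteq M_\beta^{M_\alpha},
\]
and an interpretation of $\Pos$, such that every term of $\LL$ with parameters from the domains
denotes an element of the domain of its type. Quantifiers range over the domains, and the lifted
operations are evaluated world by world. The model is \emph{godless} if no individual, actual or
not, is God-like at any world.
\end{definition}

A sentence \emph{follows without nominals} from a set $\Gamma$ of sentences if it holds in every
$\LL$-general model of $\Gamma$. In \textsf{K} the relation $r$ is arbitrary, in \textsf{KB} it is
symmetric, and in \textsf{S5} it is an equivalence. A model is \emph{universal} if $r=W\times W$.

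The link with proofs is the soundness theorem of~\cite[Sect.~8.3]{PWN}. Call a proof in the
embedding \emph{certified} if it meets the whole-term condition given there: it uses no undefined
constant of a type of $\LL$ beyond the signature, and every term that it uses as an element of a
domain of such a type is a term of $\LL$. The theorem says that a sentence with a certified proof
from $\Gamma$ holds in every $\LL$-general model of $\Gamma$. A universal countermodel therefore
excludes a certified proof, even if the axioms of \textsf{S5} are added.

Two observations are used below. A Henkin model of the embedding restricts to an $\LL$-general
model. So, by Henkin's completeness theorem~\cite{Henkin}, the embedding proves whatever follows
without nominals. And an $\LL$-general model, with its worlds forgotten, is a Henkin model of simple
type theory with base types $e$ and $\sigma$. So the theorems of type theory hold in it, including
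those that need choice if it satisfies \tc{AC}.

\section{A God-like being exists, from \tc{Ax1Ind} and one nominal}
\label{sec:nominal}

Scott postulates \tc{L}, and the \emph{Notes} obtain it by conjoining all positive properties.
\tc{Ax1Ind} does not license that conjunction. It only singles out an individual, and \tc{Ax3} has
to do the rest. Parts (a)--(c) of the first lemma are familiar steps of the argument.

\begin{lemma}
\label{lem:basic}
In every $\LL$-general model of $T$, and for every world $w$:
\begin{enumerate}
\item[(a)] a property positive at $w$ has an actual instance at some successor of $w$; in
  particular $w$ has a successor;
\item[(b)] if $w\,r\,v$, the same properties are positive at $w$ and at $v$;
\item[(c)] if some individual is God-like at $w$, then $G$ is positive at $w$;
\item[(d)] there is an individual $g$ such that $I_g$ is positive at $w$.
\end{enumerate}
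\end{lemma}

\begin{proof}
(a) If $\varphi$ has no such instance then $\varphi\supset_N{\sim}\varphi$ at $w$, so by \tc{Ax4}
and \tc{Ax2a} it is not positive. By \tc{Ax2a} some property is positive.
(b) Apply \tc{Ax2b} to whichever of $\varphi$ and ${\sim}\varphi$ is positive at $w$, and use
\tc{Ax2a} at $v$.
(c) Otherwise ${\sim}G$ is positive, and the God-like individual has it.
(d) Otherwise every ${\sim}I_y$ is positive at $w$. By \tc{Ax1Ind} so is
$\lambda x.\ \forall y.\ x\neq y$, which has no instance, against~(a).
\end{proof}

\begin{lemma}
\label{lem:local}
In an $\LL$-general model of $T$, suppose that at $v$ some individual has both an essence and
necessary existence. Then every successor of $v$ agrees with $v$ on every $p\in M_\sigma$, and an
actual God-like being exists at $v$.
\end{lemma}

\begin{proof}
The first part is Sobel's argument for the collapse~\cite{Sobel}. Let $\varphi\Ess x$, $E\,x$ and
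$p$ hold at $v$. Since $x$ has $\lambda z.\ p$, we have $\varphi\supset_N\lambda z.\ p$ at $v$. By
$E\,x$, every successor has an actual instance of $\varphi$, and hence satisfies $p$. The same
argument applies to $\neg p$ if $p$ fails at $v$.

Now take $g$ with $I_g$ positive at $v$. By Lemma~\ref{lem:basic}(a), $g$ is actual at a successor
of $v$, hence at $v$. Suppose that $g$ lacks $\psi$ at $v$. Then it lacks $\psi$ at every successor,
so $I_g\supset_N{\sim}\psi$ at $v$. By \tc{Ax4} and \tc{Ax2a}, $\psi$ is not positive at $v$. So
$g$ is God-like at $v$.
\end{proof}

\begin{theorem}
\label{thm:nominal}
\begin{enumerate}
\item[(a)] From $T+\tc{HasEss}$, the statements \tc{L} and \tc{Th4} follow without nominals in
  \textsf{K}, and \tc{Th5} and \tc{MC} follow without nominals in \textsf{KB}.
\item[(b)] The embedding proves \tc{HasEss}, from no axiom and with one nominal.
\end{enumerate}
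Hence the embedding proves \tc{L} and \tc{Th4} from $T$ in \textsf{K}, and \tc{Th5} and \tc{MC} in
\textsf{KB}. Neither \tc{AC} nor \tc{Inf} is used.
\end{theorem}

\begin{proof}
(a) Fix $w$. By \tc{Ax3} and Lemma~\ref{lem:basic}(a), some individual has necessary existence at a
successor $v$ of $w$. It has an essence there, so by Lemma~\ref{lem:local} an actual God-like being
exists at $v$. This is \tc{Th4} at $w$, and Lemma~\ref{lem:basic}(c) and~(b) give $\Pos\,G$ at $w$.
If $r$ is symmetric, $w$ is a successor of $v$. It then agrees with $v$ on the propositions
$\exists\actE x.\ G\,x$ and $\forall p.\ p\supset\Box p$, both of which hold at $v$. So both hold at
every world, which gives \tc{Th5} and \tc{MC}.

(b) Given $x$ and $w$, let $\varphi=\lambda z\,u.\ z=x\wedge u=w$. Then $x$ has $\varphi$ at $w$. If
$x$ has $\psi$ at $w$, then $\psi$ holds wherever $\varphi$ does, since $\varphi$ holds only of $x$
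and only at $w$. So $\varphi\Ess x$ at $w$.
\end{proof}

The nominal supplies no more than the conclusion requires.

\begin{proposition}
\label{prop:equiv}
In every symmetric $\LL$-general model of $T$, the six statements \tc{HasEss}, \tc{Ax1Gen}, \tc{L},
\tc{Th4}, \tc{Th5} and \tc{MC} are equivalent. In particular, in \textsf{KB} the embedding proves
$T$ equivalent to variant~2.
\end{proposition}

\begin{proof}
Assume \tc{HasEss}, and let the premisses of \tc{Ax1Gen} hold at $w$. By the last proof, there is an
actual God-like $g$ at $w$, and $w$ agrees with its successors on all propositions. As $w$ has a
successor, the formula under the box in \tc{Ax1Gen} holds at $w$. The members of $\Phi$ are positive
at $w$, so $g$ has them, and hence has $\varphi$. Then ${\sim}\varphi$ is not positive, so $\varphi$
is. This proves \tc{Ax1Gen}.

\tc{Ax1Gen} gives \tc{L}, with $\Phi=\Pos$, and \tc{L} gives \tc{Th4} by Lemma~\ref{lem:basic}(a).
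Also, \tc{HasEss} gives \tc{Th5} by Theorem~\ref{thm:nominal}, and \tc{Th5} gives \tc{Th4} because
every world has a successor.

Assume \tc{Th4}, fix $w$, and let $g$ be God-like at a successor $v$. A property that $g$ has at $v$
is positive there by \tc{Ax2a}, hence at every successor of $v$, where every God-like being has it.
So $G\Ess g$ at $v$, and $E\,g$ holds at $v$ by \tc{Ax3}. By Lemma~\ref{lem:local},
$\forall p.\ p\supset\Box p$ holds at $v$ and at its successor $w$. This proves \tc{MC}. Finally,
under \tc{MC} the property $I_x$ is an essence of $x$, which gives \tc{HasEss}.
\end{proof}

\section{Without the nominal, nothing need be God-like}
\label{sec:godless}

If the propositions form an atomless algebra, a universal model with constant domain has no
essences. Necessary existence then holds vacuously, and \tc{Ax3} loses its force. It is convenient
to say this algebraically, in a Boolean-valued semantics like Gallin's~\cite{Gallin}.

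\begin{definition}
A \emph{Boolean model} is a Henkin model $H$ of simple type theory, with base types $e$ and
$\sigma$, in which $H_\sigma$ is a Boolean algebra with $0\neq1$ and the constants of $\LL$ are
interpreted by elements of $H$ as follows. The lifted connectives are the Boolean operations. The
lifted universal quantifier sends each $X\in H_{\alpha\to\sigma}$ to the meet of its values. Truth
values are lifted to $1$ and $0$. And $\Box b$ is $1$ if $b=1$, and $0$ otherwise. The model is
\emph{full} if each $H_{\alpha\to\beta}$ contains all functions from $H_\alpha$ to $H_\beta$.
\end{definition}

Every universal $\LL$-general model is a Boolean model. Conversely:

\begin{lemma}
\label{lem:rep}
Every Boolean model satisfies the same sentences as some universal $\LL$-general model.
\end{lemma}

\begin{proof}
View the model as a many-sorted first-order structure, with the constants and the application maps
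as its operations. Extensionality, closure under terms and the conditions on the constants are
first-order. So, passing to an elementary substructure, we may assume that $H$ is countable.

Let $W$ be the set of ultrafilters $w$ of $H_\sigma$ such that, for every $\alpha$ and every
$X\in H_{\alpha\to\sigma}$, if $w$ contains all values of $X$ then it contains their meet. The
Rasiowa--Sikorski lemma~\cite{RS} says that every non-zero element of a Boolean algebra lies in an
ultrafilter preserving any given countably many meets. Hence $b\mapsto\{w\in W\mid b\in w\}$ is an
injective Boolean homomorphism, and it takes the meets in question to intersections. Identify each
$b$ with its image. The lifted connectives and quantifiers are then evaluated world by world, and
$\Box$ is the box of $W\times W$.
\end{proof}

\begin{lemma}
\label{lem:godless}
Let $H$ be a Boolean model with $H_\sigma$ atomless and $\mathit{existsAt}=\lambda x.\top$. Let
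$g\in H_e$, let $F\in H_{\sigma\to o}$ be an ultrafilter of $H_\sigma$, and suppose that
$\Pos\varphi$ is $1$ if $\varphi g\in F$, and $0$ otherwise. Then $H$ satisfies $T_0$ and
$G=\lambda x.\bot$, and \tc{L}, \tc{Th4}, \tc{Th5} and \tc{MC} fail in it. If $F$ is closed under
the meets of families in $H_{\alpha\to\sigma}$, then $H$ satisfies $\tc{Ax1}_\alpha$.
\end{lemma}

\begin{proof}
The value of $\varphi\supset_N\psi$ is $1$ if $\varphi y\le\psi y$ for all $y$, and $0$ otherwise.
So \tc{Ax1}, \tc{Ax2a} and \tc{Ax4} hold because $F$ is an ultrafilter, and \tc{Ax2b} holds because
$\Pos$ takes only the values $0$ and $1$. The claim about $\tc{Ax1}_\alpha$ follows by applying the
closure of $F$ to the family $\lambda y.\ \rho\,y\,g$.

Let $b$ be the value of $\varphi\Ess x$, so that $b\le\varphi x$. Suppose $b\neq0$, and take $q$
with $0<q<b$. The instance $\psi=\lambda z.\ q$ gives
$b\wedge q\le(\varphi\supset_N\lambda z.\ q)$. The left side is not $0$, so the right side is $1$.
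Hence $\varphi x\le q<b$, a contradiction. So nothing has an essence, $E=\lambda x.\top$, and
\tc{Ax3} holds.

Let $b$ now be the value of $G\,x$. For $q\in F$ the property $\lambda z.\ q$ is positive, so
$b\le q$. If $b\neq0$, take $q$ with $0<q<b$. Neither $b\le q$ nor $b\le\neg q$ holds, although one
of $q$ and $\neg q$ lies in $F$. So $G=\lambda x.\bot$, which refutes \tc{L}, \tc{Th4} and
\tc{Th5}. Any $q$ with $0<q<1$ refutes \tc{MC}.
\end{proof}

The next model uses the finitely supported propositions over the irrationals, which are mentioned at
the end of the separating example of~\cite[Sect.~8.3]{PWN}. They carry an invariant ultrafilter,
which will serve for positivity.

\begin{theorem}
\label{thm:fm}
For every non-empty set $D$, the theory $T$ has a godless universal $\LL$-general model with
individuals $D$, all of them actual at every world. If $D$ is infinite, the model satisfies \tc{Inf}.
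Hence none of \tc{L}, \tc{Th4}, \tc{Th5} and \tc{MC} has a certified proof from $T+\tc{Inf}$, even
in \textsf{S5}.
\end{theorem}

\begin{proof}
Let $W=\mathbb{R}\setminus\mathbb{Q}$. The increasing bijections $\gamma$ of $\mathbb{R}$ that map
$\mathbb{Q}$ onto itself form a group. It acts on subsets of $W$ by images, trivially on $D$ and on
truth values, and on functions by conjugation. A finite $S\subseteq\mathbb{Q}$ \emph{supports} an
object if every $\gamma$ that fixes $S$ pointwise fixes the object. Let $M_\sigma$ consist of the
subsets of $W$ that have a support, and $M_{\alpha\to\beta}$ of the functions
$M_\alpha\to M_\beta$ that have one. Let $F$ be the set of those $p\in M_\sigma$ that are unbounded
above. Fix $g\in D$ and define $\Pos$ as in Lemma~\ref{lem:godless}.

Every $\gamma$ permutes each domain and fixes $F$ and all the constants. By induction on terms,
applying $\gamma$ to the parameters of a term applies it to the denotation. So a term is supported
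by the union of supports of its parameters, and $M$ is an $\LL$-general model. Every function
$D\to D$ has empty support, which gives the claim about \tc{Inf}.

Let $\xi,\eta$ be irrationals in one component $(a,b)$ of $\mathbb{R}\setminus S$. By Cantor's
theorem on countable dense orders, the rationals of $(a,\xi)$ and $(a,\eta)$ are order-isomorphic,
and so are those of $(\xi,b)$ and $(\eta,b)$. The two isomorphisms, with the identity outside
$(a,b)$, extend to a $\gamma$ that fixes $S$ and takes $\xi$ to $\eta$. So the subsets of $W$
supported by $S$ are exactly the unions of such components, intersected with $W$. It follows that
$M_\sigma$ is atomless and that $F$ is an ultrafilter.

Let $X\in M_{e\to\sigma}$ have all its values in $F$, and let $S\neq\emptyset$ support $X$.
Individuals are fixed by the group, so $S$ supports every value of $X$. Every value therefore
contains all irrationals above $\max S$, and their intersection lies in $F$. Now apply
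Lemma~\ref{lem:godless}.
\end{proof}

\section{With choice and infinity: a measurable cardinal}
\label{sec:meas}

Let \Meas{} be the following theory: HOL with infinity and choice, a further base type $k$, and the
axiom that $k$ carries a countably complete non-principal ultrafilter. It is the type-theoretic form
of ``there is a measurable cardinal'', by the classical facts of Ulam and
Tarski~\cite[Ch.~10]{Jech}:
\begin{enumerate}
\item[(U1)] If $U$ is a countably complete non-principal ultrafilter, the least size of a subfamily
  of $U$ whose intersection is not in $U$ is a measurable cardinal. That is, it is an uncountable
  $\kappa$ carrying a non-principal ultrafilter closed under intersections of fewer than $\kappa$
  sets.
\item[(U2)] Every measurable cardinal is strongly inaccessible.
\end{enumerate}
The usual proofs use only choice and sets of finite type over the carrier of $U$. They are therefore
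proofs in \Meas, with $\kappa$ represented by a subset of $k$.

\begin{theorem}
\label{thm:main}
The following are equivalent:
\begin{enumerate}
\item[(a)] \Meas{} is consistent;
\item[(b)] $T+\tc{Inf}+\tc{AC}$ has a godless universal $\LL$-general model in which all individuals
  are actual at every world;
\item[(c)] $T+\tc{Inf}+\tc{AC}$ has an $\LL$-general model, on any frame, in which \tc{L} fails.
\end{enumerate}
\end{theorem}

That (b) implies (c) is Lemma~\ref{lem:basic}(a). The next two subsections prove the other two
implications.

\subsection{From a measurable cardinal to a godless model}

Lemma~\ref{lem:godless} asks for a sufficiently complete ultrafilter on an atomless algebra, whereas
a measurable cardinal provides one on a power set. A tree of finite sequences converts the second
into the first. The algebra is a known one (Section~\ref{sec:earlier}); the proof is included to
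show that it goes through in HOL.

\begin{lemma}
\label{lem:tree}
Let $U$ be a non-principal ultrafilter on a set $K$, closed under intersections of families indexed
by a set $J$. Then there is a complete atomless Boolean algebra $B$ with an ultrafilter $F$ that is
closed under meets of families indexed by $J$. This is provable in HOL with infinity and choice.
\end{lemma}

\begin{proof}
For a set $X$ of finite sequences from $K$, put
\[
\partial X=\bigl\{s\ \big|\ \{a\in K\mid s^\frown a\in X\}\in U\bigr\},
\qquad\text{and let}\qquad B=\{X\mid\partial X=X\}.
\]
The map $\partial$ preserves complements, finite intersections and intersections indexed by $J$. So
$B$ is a field of sets, closed under intersections indexed by $J$, and these intersections are meets
in $B$. The fixed points of a monotone map on a complete lattice form a complete
lattice~\cite{Tarski}, so $B$ is complete.

Let $s\in X\in B$. Since $s\in\partial X$, there is an $a$ with $s^\frown a\in X$. Let $C$ consist
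of $s^\frown a$ and its extensions. A sequence in $C$ has all its one-step extensions in $C$, and a
sequence outside $C$ has at most one. As $U$ is non-principal, $\partial C=C$. Then $X\cap C\in B$
contains $s^\frown a$ and omits $s$. So $B$ is atomless.

Finally, let $F$ consist of the members of $B$ that contain the empty sequence. It is an ultrafilter
of $B$, and is closed under intersections indexed by $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (a) implies (b)]
Work inside a Henkin model of \Meas. Apply Lemma~\ref{lem:tree} with $J$ the natural numbers of that
model. Interpret $e$ by $J$, $\sigma$ by $B$, and $\alpha\to\beta$ by the set of all functions of
the model from the interpretation of $\alpha$ to that of $\beta$. (As in a type definition of HOL, a
function on a subset of a type is represented by giving it a fixed value outside the subset.) The
result is a Henkin model $H$ with base types $e$ and $\sigma$, and it satisfies \tc{Inf} and
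\tc{AC}.

The Boolean operations, the meet operators, the lifting of truth values, $\Box$ and $F$ are
definable in the ambient model, so they belong to $H$. Put $\mathit{existsAt}=\lambda x.\top$, and
define $\Pos$ from $F$ and any individual $g$. By Lemma~\ref{lem:godless}, $H$ is a Boolean model of
$T$ with $G=\lambda x.\bot$. Lemma~\ref{lem:rep} gives the required $\LL$-general model.
\end{proof}

\subsection{From the failure of \tc{L} to a measurable cardinal}

Throughout this subsection, $M$ is an $\LL$-general model of $T+\tc{AC}$, and $w$ is a world at
which $G$ is not positive. By Zermelo's theorem each type $\alpha$ has a well-ordering $<$ in the
sense of $M$: a strict linear order in $M_{\alpha\to\alpha\to o}$ under which every non-empty set in
$M_{\alpha\to o}$ has a least element.

The idea is to assign to each individual that is not God-like the first positive property it lacks,
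and to push positivity forward along this assignment. The extension of a predicate at a single world
need not be a rigid set of $M$, so the existence of a first one needs an argument.

\begin{lemma}
\label{lem:least}
Let $X\in M_{\alpha\to\sigma}$. At every world at which $Xa$ holds for some $a$, there is a
$<$-least such $a$.
\end{lemma}

\begin{proof}
Let $\ell$ be the proposition $\exists a.\ Xa\wedge\forall b.\ b<a\supset\neg Xb$. The set of $a$
for which $\val{Xa\supset\ell}$ fails belongs to $M_{\alpha\to o}$. Suppose it is non-empty. Let $a$
be its least element, and $u$ a world at which $Xa$ holds and $\ell$ fails. Since $\ell$ fails at
$u$, some $b<a$ has $Xb$ at $u$. By the choice of $a$ we have $\val{Xb\supset\ell}$, so $\ell$ holds
at $u$, a contradiction.
\end{proof}

Call $p\in M_\sigma$ \emph{stable} if it has the same truth value at $u$ and $v$ whenever
$u\,r\,v$. This is expressed in $\LL$ by $\val{(p\supset\Box p)\wedge(\neg p\supset\Box\neg p)}$.
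The stable propositions include $\top$ and $\bot$, and are closed under complements and under all
intersections that belong to $M_\sigma$. Every $\Pos\varphi$ is stable, by Lemma~\ref{lem:basic}(b).
A \emph{stable set} is an $X\in M_{\tau\to\sigma}$ all of whose values are stable. Define
\begin{align*}
\mathit{first}\,\psi\,x&=\Pos\psi\wedge\neg\psi x\wedge
  \forall\chi.\ (\chi<\psi\wedge\Pos\chi)\supset\chi x,\\
X^\sharp&=\lambda x.\ \exists\psi.\ X\psi\wedge\mathit{first}\,\psi\,x,
\end{align*}
and call $X$ \emph{large} at a world if $X^\sharp$ is positive there.

\begin{lemma}
\label{lem:ultra}
Let $X$ and $Y$ be stable sets.
\begin{enumerate}
\item[(a)] At any world $u$, if $X$ is large and $\forall\psi.\ X\psi\supset Y\psi$ holds, then $Y$
  is large.
\item[(b)] At $w$, exactly one of $X$ and its complement ${\sim}X$ is large.
\item[(c)] At $w$, if $X$ and $Y$ are large, so is their intersection. If $Z\in M_{e\to\tau\to\sigma}$
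  and every $Zy$ is large, so is $\lambda\psi.\ \forall y.\ Zy\psi$.
\item[(d)] At $w$, no singleton $\lambda\chi.\ \chi=\psi$ is large.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The proposition $\forall\psi.\ X\psi\supset Y\psi$ is stable, so it holds at every successor of
$u$. Hence $X^\sharp\supset_N Y^\sharp$ at $u$, and \tc{Ax4} applies.

For (b) and (c), fix any world and any individual $x$. If $x$ is God-like there, no $\psi$ satisfies
$\mathit{first}\,\psi\,x$. If it is not, exactly one does, by Lemma~\ref{lem:least}. Checking these
two cases gives the following equations between properties:
\begin{align*}
({\sim}X)^\sharp&=\lambda x.\ \neg G\,x\wedge\neg X^\sharp x,\\
(\lambda\psi.\ X\psi\wedge Y\psi)^\sharp&=\lambda x.\ X^\sharp x\wedge Y^\sharp x,\\
(\lambda\psi.\ \forall y.\ Zy\psi)^\sharp&=\lambda x.\ \forall y.\ (Zy)^\sharp x.
\end{align*}
At $w$ the property ${\sim}G$ is positive. So by the first equation, \tc{Ax1} and \tc{Ax4},
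$({\sim}X)^\sharp$ is positive at $w$ if and only if ${\sim}(X^\sharp)$ is. With \tc{Ax2a} this
gives (b). The other two equations give (c), by \tc{Ax1} and \tc{Ax1Ind}.

(d) For the singleton of $\psi$, the property $X^\sharp$ is $\mathit{first}\,\psi$. Suppose it is
positive at $w$. By Lemma~\ref{lem:basic}(a) it has an instance at a successor, so $\psi$ is
positive there, and hence at $w$. But $\mathit{first}\,\psi\supset_N{\sim}\psi$, so by \tc{Ax4} the
complement ${\sim}\psi$ is positive at $w$ too, against \tc{Ax2a}.
\end{proof}

If $M$ is universal, the stable sets are the rigid ones, and Lemma~\ref{lem:ultra} already exhibits
an ultrafilter in $M$. On other frames positivity may vary from one connected component to another,
and the ultrafilter need not belong to $M$. It belongs to a model built from the stable predicates
evaluated at $w$. The construction is that of a Boolean-valued extension of type
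theory~\cite{Scott67}.

\begin{proof}[Proof of Theorem~\ref{thm:main}, (c) implies (a)]
Let $M$ and $w$ be as above, and let $M$ satisfy \tc{Inf}. We first build a model of relational type
theory. Its types are $e$, $k$, and $(t_1,\dots,t_n)$ for relations between objects of types
$t_1,\dots,t_n$, where $n\ge1$. Assign to them the types of $\LL$
\[
e^*=e,\qquad k^*=\tau,\qquad (t_1,\dots,t_n)^*=t_1^*\to\dots\to t_n^*\to\sigma.
\]

\emph{The domains.} Define a set $N_t\subseteq M_{t^*}$, and a proposition $x\approx y$ for
$x,y\in N_t$, by recursion on $t$. At the base types, $N_t=M_{t^*}$ and $\approx$ is equality. For
$t=(t_1,\dots,t_n)$, let $\bar x,\bar y$ range over $N_{t_1}\times\dots\times N_{t_n}$. Put
$X\in N_t$ if every $X\bar x$ is stable and, for all $\bar x$ and $\bar y$,
\[
\val{(x_1\approx y_1\wedge\dots\wedge x_n\approx y_n)\supset(X\bar x\leftrightarrow X\bar y)}.
\]
Let $X\approx Y$ be $\forall\bar x.\ X\bar x\leftrightarrow Y\bar x$, with $\bar x$ so restricted.
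By induction, $N_t$ is defined by a term of $\LL$ of type $t^*\to o$, and $\approx$ by one of type
$t^*\to t^*\to\sigma$. Moreover $x\approx y$ is stable, and at each world $\approx$ is an
equivalence relation on $N_t$.

For a world $u$, let $H_u$ have at type $t$ the classes of $N_t$ under $\approx$ at $u$. Let the
class of $X$ hold of the classes of $\bar x$ if $X\bar x$ holds at $u$. By the definitions of $N_t$
and $\approx$, this is well defined and extensional.

\emph{Comprehension.} Let $\theta$ be a formula of relational type theory with parameters from the
sets $N_t$. Translate it into a term $\theta^*$ of type $\sigma$ by lifting its connectives and
quantifiers, restricting the quantifiers to the sets $N_t$, and replacing $=$ by $\approx$. By
induction on $\theta$, the proposition $\theta^*$ is stable, and it holds at $u$ if and only if
$H_u$ satisfies $\theta$. In particular its truth at $u$ depends only on the classes at $u$ of its
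parameters. So $\lambda\bar x.\ \theta^*$, which belongs to $M$ by closure under $\LL$, lies in the
appropriate $N_t$. In $H_w$ it represents the relation defined by $\theta$. Thus $H_w$ satisfies
full comprehension.

\emph{Choice.} For $x,y\in N_t$ let
\[
x\prec y\ =\ \exists x'\in N_t.\ x'\approx x\wedge\forall y'\in N_t.\ y'\approx y\supset x'<y'.
\]
This is stable and respects $\approx$ at every world, so ${\prec}\in N_{(t,t)}$. By
Lemma~\ref{lem:least} every class at $w$ has a $<$-least member, and at $w$ the relation $\prec$
compares two classes by their least members. It is therefore a strict linear order in $H_w$. If
$X\in N_{(t)}$ is non-empty in $H_w$, the same lemma gives a $<$-least $x\in N_t$ with $Xx$ at $w$.
Its class is the $\prec$-least element of $X$. So every type of $H_w$ is well-ordered in $H_w$.

\emph{The ultrafilter.} The graph of a witness of \tc{Inf} lies in $N_{(e,e)}$, so $e$ is Dedekind
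infinite in $H_w$. The members of $N_{(k)}$ are exactly the stable sets. The predicate
$\lambda X.\ \Pos X^\sharp$ has stable values, and it respects $\approx$ by
Lemma~\ref{lem:ultra}(a). So it lies in $N_{((k))}$. By Lemma~\ref{lem:ultra} it is, in $H_w$, a
non-principal ultrafilter on $k$ that is closed under intersections indexed by $e$. Since $e$
contains a copy of the natural numbers, it is countably complete in $H_w$.

Finally, pass from relational to functional types in the usual way: represent the truth values by
the empty and the full subset of $e$, and functions by their graphs. Comprehension supplies
$\lambda$-abstraction, the well-orderings supply choice, and $e$ supplies the infinite type. The
result is a Henkin model of \Meas.
\end{proof}

\subsection{What it would take to remove the nominal}

\begin{corollary}
\label{cor:remove}
Let $\Gamma=T+\tc{Inf}+\tc{AC}$.
\begin{enumerate}
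\item[(a)] In each of \textsf{K}, \textsf{KB} and \textsf{S5}, each of \tc{L} and \tc{Th4} follows
  from $\Gamma$ without nominals if and only if \Meas{} is inconsistent. In \textsf{KB} and
  \textsf{S5} the same holds for \tc{Th5} and for \tc{MC}.
\item[(b)] If \tc{Th5} has a certified proof from $\Gamma$ in \textsf{S5}, then ZFC proves that
  there is no measurable cardinal.
\item[(c)] If ZFC is consistent, it does not prove that $\Gamma$ has a godless $\LL$-general model.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) If \Meas{} is consistent, the model of Theorem~\ref{thm:main}(b) refutes \tc{L}, and by
Proposition~\ref{prop:equiv} the other three statements. If it is inconsistent, \tc{L} holds in
every $\LL$-general model of $\Gamma$, and so does \tc{Th4} by Lemma~\ref{lem:basic}(a). In the
symmetric models Proposition~\ref{prop:equiv} gives \tc{Th5} and \tc{MC}.

(b) By soundness and (a), \Meas{} is then inconsistent. But ZFC proves that a measurable cardinal
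yields a standard model of \Meas.

(c) Work inside a Henkin model of \Meas. By (U1) and (U2) some $A\subseteq k$ has strongly
inaccessible size. So there is a bijection $f$ from $A$ onto the set of its subsets of smaller size.
With the membership relation $a\in f(b)$, the set $A$ satisfies all axioms of ZFC except perhaps
foundation, and its well-founded part satisfies ZFC. Together with Theorem~\ref{thm:main}, this is a
proof in ZFC that the existence of a godless model of $\Gamma$ implies the consistency of ZFC.
G\"odel's second incompleteness theorem gives the claim.
\end{proof}

For full models, existence takes the place of consistency.

\begin{theorem}
\label{thm:full}
Let $D$ be a non-empty set. There is a full Boolean model of $T$ with individuals $D$ in which
\tc{Th5} fails if and only if $D$ is finite or some measurable cardinal is greater than $|D|$.
\end{theorem}

\begin{proof}
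If $D$ is finite, take a non-principal ultrafilter on the natural numbers. If $\kappa>|D|$ is
measurable, take a $\kappa$-complete one on $\kappa$. In either case Lemma~\ref{lem:tree} applies
with $J=D$, and Lemma~\ref{lem:godless} applies to the full model over $D$ and $B$.

Conversely, let $D$ be infinite and $H$ a model as described. Being full, $H$ satisfies \tc{AC}.
Let $M$ be a universal $\LL$-general model satisfying the same sentences (Lemma~\ref{lem:rep}). By
Proposition~\ref{prop:equiv}, \tc{L} fails in $M$. The only stable propositions of $M$ are $\top$
and $\bot$, so the stable sets are the liftings of the sets in $M_{\tau\to o}$. By
Lemma~\ref{lem:ultra}, the term $\lambda X{:}\tau\to o.\ \val{\Pos X^\sharp}$ witnesses in $M$ the
sentence ``some non-principal ultrafilter on $\tau$ is closed under intersections indexed by $e$''.
This sentence then holds in $H$, where it has its standard meaning. The measurable cardinal that
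(U1) gives for this ultrafilter is greater than $|D|$.
\end{proof}

Scott proved that there is no measurable cardinal if every set is constructible~\cite{Scott61}.
Under G\"odel's axiom $V=L$, therefore, \tc{Th5} holds in every full Boolean model of $T$ with
infinitely many individuals.

Neither extra assumption of Theorem~\ref{thm:main} can be dropped without losing the large-cardinal
strength. ZFC proves that $T+\tc{Inf}$ has a godless model, by Theorem~\ref{thm:fm}. It also proves
that $T+\tc{AC}$ has one, by the finite case in the proof of Theorem~\ref{thm:full} and
Lemma~\ref{lem:rep}.

\section{Neighbouring readings: other index types}
\label{sec:types}

One might hope to avoid the nominal by allowing more summands, for instance one for each rigid set
of individuals. What matters turns out to be only which base types occur in the index type. Put
$T_\alpha=T_0+\tc{Ax1}_\alpha+\tc{Inf}+\tc{AC}$.

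\begin{theorem}
\label{thm:types}
Let $\alpha$ be a type of $\LL$. In each of \textsf{K}, \textsf{KB} and \textsf{S5}:
\begin{enumerate}
\item[(a)] if $e$ does not occur in $\alpha$, the embedding does not prove \tc{L} from $T_\alpha$;
\item[(b)] if $e$ occurs in $\alpha$ and $\sigma$ does not, the embedding proves \tc{L} from
  $T_\alpha$, and \tc{L} follows from $T_\alpha$ without nominals if and only if \Meas{} is
  inconsistent;
\item[(c)] if both $e$ and $\sigma$ occur in $\alpha$, then \tc{L} follows from $T_\alpha$ without
  nominals.
\end{enumerate}
In \textsf{KB} and \textsf{S5} the same holds with \tc{Th5} in place of \tc{L}.
\end{theorem}

\begin{proof}
Under \tc{Inf} every domain has at least two elements. A type $\beta_1\to\beta_2$ maps onto
$\beta_2$, by evaluation at a point. Under \tc{AC} it also maps onto $\beta_1$: characteristic
functions of singletons embed $\beta_1$ in it, and choice gives a left inverse. By induction,
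$\alpha$ maps onto each base type $\beta$ that occurs in it, by a function of the model. Composing a
family with this surjection changes neither its members nor its conjunction. So $T_\alpha$ implies
$\tc{Ax1}_\beta$.

(a) Take the standard model with one reflexive world and the natural numbers as individuals, all
actual. Let the positive properties be those whose extension lies in a fixed non-principal
ultrafilter (cf.~\cite[Sect.~4.1]{Comment}). Every essence of $x$ is had by $x$, so $E$ is
universal, and $T_0$ holds. The domain of $\alpha$ is finite, so $\tc{Ax1}_\alpha$ holds. So do
\tc{Inf} and \tc{AC}. But $G$ is empty, so \tc{L} and \tc{Th5} fail.

(b) Here $T_\alpha$ implies $T+\tc{Inf}+\tc{AC}$. So the embedding proves \tc{L} by
Theorem~\ref{thm:nominal}, and if \Meas{} is inconsistent then \tc{L} follows without nominals by
Corollary~\ref{cor:remove}. Suppose \Meas{} is consistent, and work inside a Henkin model of it. By
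(U1) and (U2) there is a $\kappa$-complete non-principal ultrafilter with $\kappa$ strongly
inaccessible. With $e$ read as the natural numbers, the type $\alpha$ has size less than $\kappa$.
So Lemma~\ref{lem:tree} applies with this type as $J$, and the construction in the proof of
Theorem~\ref{thm:main} gives a godless universal model of $T_\alpha$.

(c) Both $\tc{Ax1}_e$ and $\tc{Ax1}_\sigma$ hold. Fix $w$, and $g$ with $I_g$ positive at $w$. We use
guarded properties, as Lindheim does for the rigid reading of \tc{Ax1Gen}
(\cite{Lindheim}; see~\cite[Sect.~8.8]{PWN}). For a proposition $p$ let
\[
\rho\,p=\lambda x.\ \Pos(\lambda z.\ p)\supset p.
\]
If $\lambda z.\ p$ is positive at $w$, then so is $\rho\,p$, which necessarily includes it. If not,
the antecedent fails at every successor of $w$, so $I_g\supset_N\rho\,p$, and again $\rho\,p$ is
positive. By $\tc{Ax1}_\sigma$ and \tc{Ax1}, the property
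\[
\mu=\lambda x.\ x=g\wedge\forall p.\ \Pos(\lambda z.\ p)\supset p
\]
is positive at $w$. Let $\mu\,g$ hold at a successor $v$ of $w$, and let $\psi$ be positive at $v$.
Since $I_g$ is positive at $v$, \tc{Ax1} and \tc{Ax4} make $\lambda z.\ \psi g$ positive at $v$. By
$\mu\,g$, the proposition $\psi g$ holds at $v$. So $\mu\supset_N G$ at $w$, and \tc{Ax4} gives
\tc{L}.

In (b) and (c) the claim about \tc{Th5} follows by Proposition~\ref{prop:equiv}.
\end{proof}

\begin{table}[ht]
\centering\small
\caption{The necessary existence of a God-like being, \tc{Th5}, in \textsf{KB} and in \textsf{S5}.}
\label{tab:verdicts}
\begin{tabular}{llll}
\toprule
assumptions & in the embedding & without nominals & where\\
\midrule
$T$, or $T+\tc{Inf}$ & provable & does not follow & Thms.~\ref{thm:nominal}, \ref{thm:fm}\\
$T+\tc{AC}$ & provable & does not follow & Thm.~\ref{thm:full}\\
$T+\tc{Inf}+\tc{AC}$ & provable & follows iff \Meas{} is inconsistent & Cor.~\ref{cor:remove}\\
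$T+\tc{HasEss}$ & provable & follows & Thm.~\ref{thm:nominal}\\
\midrule
$T_\alpha$, no $e$ in $\alpha$ & not provable & does not follow & Thm.~\ref{thm:types}(a)\\
$T_\alpha$, $e$ but no $\sigma$ in $\alpha$ & provable & follows iff \Meas{} is inconsistent
  & Thm.~\ref{thm:types}(b)\\
$T_\alpha$, $e$ and $\sigma$ in $\alpha$ & provable & follows & Thm.~\ref{thm:types}(c)\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

\subsection{What the nominal assumes}

G\"odel's essences have been read as Leibnizian complete concepts of individuals~\cite{Adams}.
G\"odel defines them, but does not postulate that every individual has one. The embedding proves
this by logic alone. Proposition~\ref{prop:equiv} shows that, over $T$ and in \textsf{KB}, this
unstated premiss is equivalent to the conclusion of the argument.

This bears on how readings of the conjunction axiom are compared. Section~6 of~\cite{PWN} asks that
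a reading yield \tc{L}, and that it not yield \tc{Th4} from \tc{Ax2a} alone; it is not required to
block the collapse. \tc{Ax1Ind} meets the second requirement: take one world, one individual $g$
that is not actual, and $\Pos\varphi=\varphi g$. In the embedding it meets the first as well, and in
\textsf{KB} it is interchangeable there with \tc{Ax1Gen}, given $T_0$. In the modal logic it fails
the first. So the whole-term check of~\cite{PWN} excludes something of substance. Without it one
could verify, in a few lines, an ontological argument whose conclusion does not follow from its
premisses in the modal logic.

\subsection{Earlier work}
\label{sec:earlier}

Boolean-valued models of higher-order modal logic, and their use to refute atomicity, go back to
Gallin~\cite{Gallin}; for the propositionally quantified case see Holliday~\cite{Holliday}.
Lemma~\ref{lem:rep} is the usual passage from such models to worlds. The finitely supported domains
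of Theorem~\ref{thm:fm} are those of~\cite{PWN}.

That the positive properties form an ultrafilter was noted by Hazen~\cite{Hazen}, among others.
Friedman~\cite{Friedman} combines such an ultrafilter with a choice operator and an object that has
all definable positive properties. His theory yields the consistency of ZFC, and is consistent
relative to a measurable cardinal. Odifreddi and Gomes relate his work to G\"odel's argument; see the
discussion in~\cite{Comment}. There the ultrafilter is non-principal on the individuals. Under
\tc{Ax1Ind} that is impossible, by Lemma~\ref{lem:basic}(d). In the models of
Theorem~\ref{thm:main} built here the individuals are just the natural numbers, and the measurable
cardinal lies among the propositions.

The algebra of Lemma~\ref{lem:tree} is the algebra of clopen sets of the space
$\mathrm{Seq}(U)$ of finite sequences (cf.~\cite{DGS}), and is familiar in set theory from the tree
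form of Prikry forcing~\cite{Gitik}. Hamkins and Seabold~\cite{HS} study countably complete
ultrafilters on complete Boolean algebras, and obtain measurable cardinals from them by pushing
forward along a maximal antichain. Lemma~\ref{lem:ultra} is a modal form of that step. What this
article adds is that G\"odel's axioms with \tc{Ax1Ind} lead to exactly this situation when nominals
are withheld, and exclude it when they are admitted.

\subsection{What stays open}

The equivalences of Corollary~\ref{cor:remove}(a) concern truth in all $\LL$-general models. Only
the soundness of certified proofs has been used, and it is not shown here that every such truth has a
certified proof. The results also depend on Scott's definition of essence, through which \tc{Ax3}
leads to the collapse. Whether the conclusion can depend on a nominal in an emendation that avoids
the collapse, such as Anderson's or Fitting's, is not settled here.

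\section{Verification}

The proofs of this article have not been checked in a proof assistant. Apart from the soundness
theorem of~\cite{PWN}, which is needed only for the claims about certified proofs, they rely on
classical results named where they are used.

A finite model search could not have found the countermodels to Theorem~\ref{thm:nominal}'s
conclusions from $T$. If $M_\sigma$ is finite, the intersection $a$ of the propositions true at $w$
belongs to it, and $\lambda z.\ z=x\wedge a$ is an essence of $x$ at $w$. So \tc{HasEss} holds, and
by Theorem~\ref{thm:nominal} every godless model of $T$ has infinitely many propositions.

\begin{thebibliography}{99}\small

\bibitem{Adams}
Robert M. Adams.
Introductory note to *1970.
In Kurt G\"odel, \emph{Collected Works}, vol.~III, pages 388--402. Oxford University Press, 1995.

\bibitem{Comment}
Christoph Benzm\"uller.
Demodalising G\"odel's God? Ultrafilters, rigidity and modal collapse revisited.
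arXiv:2608.07578, 2026.
A comment on Odifreddi and Gomes, \emph{Logica Universalis}, 20:97--112, 2026.

\bibitem{PWN}
Christoph Benzm\"uller.
Proofs without nominals: G\"odel's ontological argument, its shallow embedding, and the open
questions of the \emph{Monatshefte} notes.
arXiv:2609.36279, 2026.

\bibitem{Notes}
Christoph Benzm\"uller and Dana Scott.
Notes on G\"odel's and Scott's variants of the ontological argument.
\emph{Monatshefte f\"ur Mathematik}, 208(4):569--611, 2025.

\bibitem{DGS}
A. Dow, A. V. Gubbi, and A. Szyma\'nski.
Rigid Stone spaces within ZFC.
\emph{Proceedings of the American Mathematical Society}, 102:745--748, 1988.

\bibitem{Friedman}
Harvey M. Friedman.
A divine consistency proof for mathematics.
Manuscript, Ohio State University, 2012.

\bibitem{Gallin}
Daniel Gallin.
\emph{Intensional and Higher-Order Modal Logic}.
North-Holland, 1975.

\bibitem{Gitik}
Moti Gitik.
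Prikry-type forcings.
In \emph{Handbook of Set Theory}, pages 1351--1447. Springer, 2010.

\bibitem{HS}
Joel David Hamkins and Daniel Evan Seabold.
Well-founded Boolean ultrapowers as large cardinal embeddings.
arXiv:1206.6075, 2012.

\bibitem{Hazen}
A. P. Hazen.
On G\"odel's ontological proof.
\emph{Australasian Journal of Philosophy}, 76(3):361--377, 1998.

\bibitem{Henkin}
Leon Henkin.
Completeness in the theory of types.
\emph{Journal of Symbolic Logic}, 15(2):81--91, 1950.

\bibitem{Holliday}
Wesley H. Holliday.
A note on algebraic semantics for S5 with propositional quantifiers.
\emph{Notre Dame Journal of Formal Logic}, 60(2):311--332, 2019.

\bibitem{Jech}
Thomas Jech.
\emph{Set Theory}. Third Millennium edition.
Springer, 2003.

\bibitem{Lindheim}
Bj\"orn Lindheim.
G\"odel's lemma L under the rigid reading, with no condition on positivity.
Zenodo, 2026. doi:10.5281/zenodo.23795777.

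\bibitem{RS}
Helena Rasiowa and Roman Sikorski.
A proof of the completeness theorem of G\"odel.
\emph{Fundamenta Mathematicae}, 37:193--200, 1950.

\bibitem{Scott61}
Dana Scott.
Measurable cardinals and constructible sets.
\emph{Bulletin de l'Acad\'emie Polonaise des Sciences}, 9:521--524, 1961.

\bibitem{Scott67}
Dana Scott.
A proof of the independence of the continuum hypothesis.
\emph{Mathematical Systems Theory}, 1:89--111, 1967.

\bibitem{Sobel}
Jordan H. Sobel.
G\"odel's ontological proof.
In \emph{On Being and Saying: Essays for Richard Cartwright}, pages 241--261. MIT Press, 1987.

\bibitem{Tarski}
Alfred Tarski.
A lattice-theoretical fixpoint theorem and its applications.
\emph{Pacific Journal of Mathematics}, 5:285--309, 1955.

\end{thebibliography}

\end{document}
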